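# THE VISCOSITY PROXIMAL POINT ALGORITHM FOR A FINITE FAMILY OF MONOTONE OPERATORS UNDER UNBOUNDED DELAYS

Claude

*Autonomous unpublished manuscript*

We study the parallel viscosity proximal point algorithm for $m$ maximal monotone operators on a Hilbert space when each resolvent may be evaluated at an old iterate. The delays need not be bounded, provided every iterate is eventually discarded. Under a condition on the weights and steps that is weaker than the customary lower bounds, strong convergence to the selected common zero holds for all consistent families if and only if one scalar recursion tends to zero. For steps bounded away from zero and families with one compact resolvent, in particular in finite dimensions, $m+1$ scalar recursions characterize all admissible weights and delays. Finally, for fixed relative weights and nonincreasing steps whose squares are asymptotically proportional to vanishing viscosity weights, the first recursion decides strong convergence to a zero of the weighted sum. That zero is assumed to exist, but no common zero is required.

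**Keywords:** monotone operators, proximal point algorithm, viscosity method, asynchronous iteration, unbounded delays.

**MSC2010:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space. A set-valued operator $T$ on $H$ is *monotone* if
$$\langle x-x',v-v'\rangle\ge 0\qquad\text{whenever } v\in Tx,\ v'\in Tx',$$
and *maximal monotone* if it has no proper monotone extension. Its resolvent is $J_r^T=(I+rT)^{-1}$, $r>0$. Rockafellar's algorithm [1] looks for a solution of $0\in Tz$ by iterating resolvents. It converges weakly, and Güler [2] showed that norm convergence can fail. Kamimura and Takahashi [3] and Xu [4] obtained norm convergence for the anchored scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^T_{r_n}x_n+e_n \tag{1.1}$$
with $\alpha_n\to0$, $\sum\alpha_n=\infty$, summable errors and $r_n\to\infty$. The last condition was later relaxed to $\liminf r_n>0$ [5, 6].

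Eslamian [7] combined (1.1) with Moudafi's viscosity method [8]. For a contraction $f$ and operators with $Z=\bigcap_{i=1}^mT_i^{-1}(0)\ne\emptyset$, he considered
$$x_{n+1}=a_{n,0}f(x_n)+\sum_{i=1}^m a_{n,i}J^{T_i}_{r_n}x_n+e_n. \tag{1.2}$$
His Theorem 3.1 gives $x_n\to z=P_Zf(z)$ under the conditions
$$a_{n,0}\to0,\quad \sum_n a_{n,0}=\infty,\quad \liminf r_n>0,\quad \sum_n\|e_n\|<\infty,\quad a_{n,i}>b>0\ \ (1\le i\le m). \tag{1.3}$$
For a related two-stage scheme, Sulaver [9] recently replaced the lower bound on $r_n$ by $\alpha_n=o(r_n^2)$ and proved that the exponent is sharp. The same paper computes the limit in a linear model when $\alpha_n/r_n^2$ has a positive limit.

Scheme (1.2) needs a fresh value of every resolvent at every step. We drop this requirement and study
$$x_n=a_{n,0}f(x_{\tau_0(n)})+\sum_{i=1}^m a_{n,i}J^{T_i}_{r_{n,i}}x_{\tau_i(n)}+e_n,\qquad n\ge1. \tag{1.4}$$
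Our standing assumptions on the parameters are
$$a_{n,i}\ge0,\quad \sum_{i=0}^ma_{n,i}=1,\quad \alpha_n:=a_{n,0}<1,\quad r_{n,i}>0,\quad 0\le\tau_i(n)<n,\quad \lim_{n\to\infty}\tau_i(n)=\infty .$$
This is total asynchrony in the sense of Bertsekas and Tsitsiklis [10], whose theory mainly concerns contractions in a maximum norm. Up to a shift of the index, (1.2) is the case $\tau_i(n)=n-1$.

For common fixed point problems and monotone inclusions, the results of [11, 12, 13] assume bounded delays. Hannah and Yin [14] allow unbounded delays in a randomized, weakly convergent method. Bahi [15] uses regularization in asynchronous iterations for nonexpansive linear systems. The closest result known to us is due to Mishchenko, Iutzeler and Malick [16]. They average delayed proximal gradient steps, with unbounded delays, for convex problems in finite dimensions whose local terms are smooth.

In this paper we show that (1.4) is governed by the scalar recursion
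$$\pi_0=1,\qquad \pi_n=\sum_{i=1}^m a_{n,i}\,\pi_{\tau_i(n)}. \tag{1.5}$$
Without delays, $\pi_n\to0$ means $\sum\alpha_n=\infty$.

- Theorem 3.1 shows that $\pi_n\to0$ is necessary and sufficient for strong convergence on all families with a common zero. It assumes only (3.1), which allows vanishing steps and zero weights. It contains the theorem of [7].
- Theorem 3.2 replaces (3.1) by a necessary and sufficient condition on the weights and delays. It assumes steps bounded below and one compact resolvent.
- Theorem 3.3 shows that, for fixed relative weights and suitably scaled steps, unbounded delays are also admissible when there is no common zero. The limit is then a zero of the weighted sum, if one exists. For the synchronous method without viscosity term, the classical conclusion for general monotone operators is weak ergodic convergence [17, 18].

We do not characterize all admissible weights in the absence of compactness, and we prove no rates.

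Several ingredients come from earlier work. The reduction to a constant anchor is Suzuki's [19], and the use of epochs follows [10, 16]. The last step in the proof of Theorem 3.2 adapts the compactness argument for random products [20]. Theorem 3.3 uses Spingarn's partial inverse [21] and an averaging argument in the spirit of [17, 22]. Projections onto Kuhn–Tucker sets were computed by other methods in [13, 23].

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$ and $N_C$ for the normal cone operator. The following facts are in [24]. If $T$ is maximal monotone, then $J_r=J_r^T$ is nonexpansive on $H$, its fixed point set is the closed convex set $T^{-1}(0)$, and $(x-J_rx)/r\in TJ_rx$. Moreover,
$$\|J_rx-z\|^2\le\|x-z\|^2-\|x-J_rx\|^2\quad(0\in Tz),\qquad \|J_sx-J_rx\|\le\Big|1-\frac sr\Big|\,\|x-J_rx\|. \tag{2.1}$$

Put $R_i(x)=\|x-J_1^{T_i}x\|$. This function is $1$-Lipschitz. If $x_j\rightharpoonup x$ and $R_i(x_j)\to0$, then $0\in T_ix$. For $v\in T_iy$ we have $y=J_1^{T_i}(y+v)$, so $R_i(y)\le\|v\|$. Consequently
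$$R_i(x')\le\|x'-J_r^{T_i}x\|+r^{-1}\|x-J_r^{T_i}x\|,\qquad x,x'\in H,\ r>0. \tag{2.2}$$

**Lemma 2.1.** *Let $Z\neq\emptyset$, $u\in H$, $z=P_Zu$ and $h(x)=\|u-z\|^2-\|u-x\|^2$. For each $\varepsilon>0$ there is $C>0$ such that $h(x)\le\varepsilon+C\sum_iR_i(x)^2$ for all $x\in H$.*

*Proof.* Otherwise there are points $x_j$ with $h(x_j)>\varepsilon+j\sum_iR_i(x_j)^2$. They are bounded, and $R_i(x_j)\to0$ for each $i$ because $h\le\|u-z\|^2$. A weak cluster point $x$ lies in $Z$ and satisfies $h(x)\ge\varepsilon$. This contradicts $z=P_Zu$. □

For a sequence $g$, define sequences $Ag$ and $Gg$ by $(Ag)_0=(Gg)_0=0$ and
$$(Ag)_n=\sum_{i=1}^ma_{n,i}\,g_{\tau_i(n)},\qquad (Gg)_n=g_n+(AGg)_n\qquad(n\ge1).$$
Products of sequences are taken termwise.

These operators describe a *backward walk*. At a position $n\ge1$ the walk draws the label $i\in\{0,\dots,m\}$ with probability $a_{n,i}$. It is killed if $i=0$, and otherwise it moves to $\tau_i(n)$. It stops at position $0$. Let $G_{nj}$ be the probability that the walk started at $n$ visits $j$. Conditioning on the first step gives
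$$(Gg)_n=\sum_{j=1}^nG_{nj}\,g_j,\qquad \pi_n=G_{n0},\qquad (G\alpha)_n=1-\pi_n .$$
If $g_0=0$, then $GAg=Gg-g$. By induction,
$$d_n\le(Ad)_n+g_n\ \ (n\ge1)\quad\Longrightarrow\quad d_n\le d_0\pi_n+(Gg)_n. \tag{2.3}$$
We call a nonnegative sequence $g$ *negligible* if $(Gg)_n\to0$.

**Lemma 2.2.** *Suppose that $\pi_n\to0$.*

(i) *$G_{nj}\to0$ as $n\to\infty$, for each $j$.*

(ii) *If $g\ge0$, $Gg$ is bounded and $0\le\lambda_n\to0$, then $\lambda g$ is negligible. Nonnegative sequences that are summable or $o(\alpha_n)$ are negligible.*

(iii) *If $d\ge0$ and $d_n\le(Ad)_n+\kappa\alpha_nd_{\tau_0(n)}+g_n$ for $n\ge1$, where $0\le\kappa<1$ and $g$ is negligible, then $d_n\to0$.*

*Proof.* (i) We have $\pi_j>0$, because all $\alpha_n<1$, and $G_{nj}\pi_j\le\pi_n$.

(ii) For each $J$,
$$(G[\lambda g])_n\le\sum_{j=1}^JG_{nj}\lambda_jg_j+\sup_{j>J}\lambda_j\cdot\sup_l(Gg)_l .$$
Let $n\to\infty$ and then $J\to\infty$. Since $G\alpha\le1$, this covers sequences that are $o(\alpha_n)$. Summable sequences are negligible by (i) and dominated convergence.

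(iii) By (2.3),
$$d_n\le d_0\pi_n+(Gg)_n+\kappa\sum_{j=1}^nG_{nj}\alpha_jd_{\tau_0(j)} .$$
Hence $d_n\le C+\kappa\max_{j<n}d_j$ for a constant $C$, and $d$ is bounded. Let $\delta=\limsup d_n$. By (ii), the sequence $\alpha_j(d_{\tau_0(j)}-\delta)^+$ is negligible. Therefore $\delta\le\kappa\delta$, and $\delta=0$. □

**Lemma 2.3.** *Let $\pi_n\to0$, let the $T_i$ be maximal monotone and let $f$ be a $\kappa$-contraction of $H$. Let $\{x_n\}$ satisfy (1.4) with $\{\|e_n\|\}$ negligible. Suppose that $x_n'\to z$, where*
$$x_n'=\alpha_nf(z)+\sum_{i=1}^ma_{n,i}J^{T_i}_{r_{n,i}}x'_{\tau_i(n)}+e_n'$$
*and $\{\|e_n'\|\}$ is negligible. Then $x_n\to z$.*

*Proof.* The numbers $d_n=\|x_n-x_n'\|$ satisfy the inequality of Lemma 2.2(iii) with $g_n=\kappa\alpha_n\|x'_{\tau_0(n)}-z\|+\|e_n\|+\|e_n'\|$. This sequence is negligible. □

Let $\tau(n)=\min_{1\le i\le m}\tau_i(n)$. Put $n_0=0$, and let $n_{k+1}$ be the least integer greater than $n_k$ such that $\tau(n)\ge n_k$ for all $n\ge n_{k+1}$. The interval $[n_k,n_{k+1})$ is the $k$-th *epoch*.

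**Lemma 2.4.** *Let $\{\alpha_n\}$ be nonincreasing. If $\sum_{k\ge1}\alpha_{n_k}=\infty$, then $\pi_n\to0$. The converse holds if $\tau$ is nondecreasing and $a_{n,i}\ge b>0$ for all $n$ and $1\le i\le m$.*

*Proof.* The walk cannot jump over an epoch. On its first visit to the $k$-th epoch, $k\ge1$, it is killed with probability at least $\alpha_{n_{k+1}}$. So $\pi_n\le\prod_{k=1}^{K-1}(1-\alpha_{n_{k+1}})$ for $n\ge n_K$, which proves the first claim.

Now assume the additional hypotheses. Monotonicity of $\tau$ and minimality of $n_{k+1}$ give $\tau(n)<n_k$ throughout the $k$-th epoch. At each visit to this epoch, the walk therefore leaves it with probability at least $b$. The expected number of visits is at most $1/b$, so the probability of being killed there is at most $\alpha_{n_k}/b$.

If $\sum\alpha_{n_k}<\infty$, choose $K$ with $\sum_{k\ge K}\alpha_{n_k}\le b/2$. The walk reaches $[0,n_K)$ with probability at least $1/2$. Hence $\pi_n\ge\frac12\min_{j<n_K}\pi_j>0$ for all $n$. □

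The last lemma is needed only for Theorem 3.3. Fix $w_1,\dots,w_m>0$ with sum $1$, and give $H^m$ the inner product $\sum_iw_i\langle y_i,v_i\rangle$. For $v\in H^m$ put $\bar v=\sum_iw_iv_i$ and $\tilde v=(v_i-\bar v)_i$. Let $V=\{v:\bar v=0\}$. Then
$$\langle y,v\rangle=\langle\bar y,\bar v\rangle+\langle\tilde y,\tilde v\rangle. \tag{2.4}$$
The *Kuhn–Tucker set* is
$$E=\{(x,v)\in H\times V:\ v_i\in T_ix\ \text{ for all } i\}.$$
Its first components form the set $S$ of zeros of $\sum_iw_iT_i$.

**Lemma 2.5.** ([21]) *Let the $T_i$ be maximal monotone. The operator $M$ on $H\times V$ with graph*
$$\big\{\big((\bar y,\tilde v),(\bar v,\tilde y)\big):\ v_i\in T_iy_i\ \text{ for all } i\big\}$$
*is maximal monotone, and $M^{-1}(0)=E$.*

*Proof.* Monotonicity follows from (2.4). Given $(p,\omega)\in H\times V$, put $y_i=J_1^{T_i}(p+\omega_i)$ and $v_i=p+\omega_i-y_i$. Then $(\bar y,\tilde v)+(\bar v,\tilde y)=(p,\omega)$. So $I+M$ is onto, and Minty's theorem gives maximality. The description of the zeros is immediate. □

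Thus $E$ is closed and convex. If $S\ne\emptyset$ and $\theta>0$, the function $\|x-u\|^2+\theta\|v\|^2$ has a unique minimizer $(z,q)$ on $E$, and we write $Q_\theta u=z$. The minimizer is the projection of $(u,0)$ onto $E$ in an equivalent Hilbert norm. Hence $Q_\theta:H\to S$ is nonexpansive, and
$$\langle u-z,x-z\rangle-\theta\langle q,v-q\rangle\le0\qquad\text{for all }(x,v)\in E. \tag{2.5}$$

## 3. Main Results

An *admissible run* is a sequence generated by (1.4) from any $x_0\in H$, with any contraction $f$ of $H$ and any errors for which $\{\|e_n\|\}$ is negligible. Put $c^i_0=0$ and $c_n^i=a_{n,i}\min\{1,r_{n,i}^2\}$.

**Theorem 3.1.** *Suppose that, for some integer $L\ge0$,*
$$\alpha_n=o\big(c^i_n+(Ac^i)_n+\dots+(A^Lc^i)_n\big),\qquad i=1,\dots,m. \tag{3.1}$$
*Then the following are equivalent.*

(i) *$\pi_n\to0$.*

(ii) *For all maximal monotone $T_1,\dots,T_m$ with $Z\ne\emptyset$, every admissible run converges strongly to the unique point $z=P_Zf(z)$.*

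*Proof.* If $T_i=0$, $f=0$ and $e_n=0$, then $x_n=\pi_nx_0$ and $z=0$. So (ii) implies (i).

Assume (i). Let $z$ be the fixed point of the contraction $P_Zf$, and let $u=f(z)$. By Lemma 2.3 it suffices to treat the sequence
$$x_n=\alpha_nu+\sum_{i=1}^ma_{n,i}y_{n,i},\qquad y_{n,i}=J^{T_i}_{r_{n,i}}x_{\tau_i(n)}. \tag{3.2}$$
Put $d_n=\|x_n-z\|^2$ and
$$D_n=\sum_{i=1}^ma_{n,i}\big(\|x_{\tau_i(n)}-y_{n,i}\|^2+\|y_{n,i}-x_n\|^2\big).$$
Since $x_n$ is a convex combination of $u$ and the $y_{n,i}$,
$$\alpha_n\|u-z\|^2+\sum_ia_{n,i}\|y_{n,i}-z\|^2=d_n+\alpha_n\|u-x_n\|^2+\sum_ia_{n,i}\|y_{n,i}-x_n\|^2 .$$
Together with (2.1), this gives $d_n+D_n\le(Ad)_n+\alpha_nh(x_n)$, with $h$ as in Lemma 2.1. By (2.3),
$$d_n+(GD)_n\le d_0\pi_n+\sum_{j=1}^nG_{nj}\alpha_jh(x_j). \tag{3.3}$$
As $h\le\|u-z\|^2$ and $G\alpha\le1$, the sequence $GD$ is bounded.

Fix $i$. Put $\rho_n=R_i(x_n)^2$ and $g^l=(A^lc^i)\rho$, so that $g^l_0=0$. We claim that each $Gg^l$ is bounded. By (2.2),
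$$g_n^0\le2c_n^i\big(\|x_n-y_{n,i}\|^2+r_{n,i}^{-2}\|x_{\tau_i(n)}-y_{n,i}\|^2\big)\le2D_n,$$
which settles the case $l=0$. Since $R_i$ is $1$-Lipschitz, for $1\le j\le m$ we have
$$\rho_n\le2\rho_{\tau_j(n)}+4\big(\|x_n-y_{n,j}\|^2+\|y_{n,j}-x_{\tau_j(n)}\|^2\big).$$
Multiply by $a_{n,j}(A^lc^i)_{\tau_j(n)}$ and sum over $j$. As $0\le A^lc^i\le1$, we obtain $g^{l+1}_n\le2(Ag^l)_n+4D_n$. Since $GAg^l\le Gg^l$, it follows that
$$Gg^{l+1}\le2Gg^l+4GD .$$
The claim follows by induction.

By (3.1), for all large $n$ we have $\alpha_n\rho_n\le\lambda_n(g_n^0+\dots+g_n^L)$ with $\lambda_n\to0$. Lemma 2.2(ii) shows that $\{\alpha_nR_i(x_n)^2\}$ is negligible, for every $i$. Inserting Lemma 2.1 into (3.3) gives $\limsup d_n\le\varepsilon$ for every $\varepsilon>0$. Hence $x_n\to z$. □

To characterize the weights themselves, we use $m$ further recursions:
$$\sigma_0^i=0,\qquad \sigma_n^i=\alpha_n+\sum_{1\le j\le m,\ j\ne i}a_{n,j}\,\sigma^i_{\tau_j(n)} .$$
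Thus $\sigma_n^i$ is the probability that the walk started at $n$ is killed without having drawn the label $i$. A map is *compact* if it takes bounded sets to relatively compact sets. In finite dimensions every resolvent is compact.

**Theorem 3.2.** *Suppose that $r_*=\inf_{n,i}r_{n,i}>0$. Then the following are equivalent.*

(i) *$\pi_n\to0$, and $\sigma_n^i\to0$ for $i=1,\dots,m$.*

(ii) *For all maximal monotone $T_1,\dots,T_m$ such that $Z\neq\emptyset$ and at least one $J_1^{T_i}$ is compact, every admissible run converges strongly to $z=P_Zf(z)$.*

*Proof.* Assume (ii). Fix a unit vector $v$ and take $e_n=0$. If every $T_j$ is the normal cone operator of the segment $[0,v]$, $f=0$ and $x_0=v$, then $x_n=\pi_nv$. If $T_i=N_{\{0\}}$, $T_j=0$ for $j\neq i$, $f\equiv v$ and $x_0=0$, then $x_n=\sigma^i_nv$. In both cases a resolvent is compact and $z=0$. So (i) holds.

Assume (i), and number the operators so that $J_1^{T_1}$ is compact. As before, it suffices to treat (3.2) with $u=f(z)$. After a translation we may take $z=0$. Then $u$, $x_n$ and $y_{n,i}$ have norm at most $B=\max\{\|u\|,\|x_0\|\}$. We show that $\operatorname{dist}(x_n,Z)\to0$. Fix $\Lambda>0$ and put
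$$\psi(x)=\|x\|^2+\Lambda\operatorname{dist}(x,Z)^2,\qquad \psi^*=\limsup_n\psi(x_n).$$

*Step 1: a stopped walk.* Start the walk at $X_0=n\ge1$. Let $i_t$ be the label of its $t$-th step and $X_t$ the resulting position. Call the walk *successful* once its labels contain $m,m-1,\dots,1$ as a subsequence. Let $\nu\le n$ be the first time at which it is successful, is killed, or reaches $0$.

Put $\xi_0=x_n$, and for $1\le t\le\nu$ put
$$\xi_t=x_{X_t},\qquad \eta_t=y_{X_{t-1},\,i_t}.$$
If $i_t=0$, set $\xi_t=\eta_t=u$ instead. By (3.2), the vectors $\Delta_t=\eta_t-\xi_{t-1}$, extended by zero for $t>\nu$, are martingale differences.

Fix an integer $J$. By the strong Markov property, the probability that the walk visits $\{0,\dots,J\}$ or is killed before success is at most
$$\sum_{j\le J}G_{nj}+\sum_{i=1}^m\sup_{j>J}\sigma_j^i .$$
Let $n\to\infty$ and then $J\to\infty$. By (i) and Lemma 2.2(i), the probability of success tends to $1$, and
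$$\limsup_{n}\mathbb E\,\psi(\xi_\nu)\le\psi^*. \tag{3.4}$$

*Step 2: a path with small increments.* The function $\operatorname{dist}(\cdot,Z)^2$ is convex. So, conditionally on the first $t-1$ steps and on $t\le\nu$, the mean of $\psi(\eta_t)-\|\Delta_t\|^2$ is at least $\psi(\xi_{t-1})$. By (2.1), $\psi(\xi_t)\ge\psi(\eta_t)+\|\xi_t-\eta_t\|^2$. Summing over $t$ gives
$$\psi(x_n)+\mathbb E\,\Gamma\le\mathbb E\,\psi(\xi_\nu),\qquad \Gamma=\sum_{t=1}^\nu\big(\|\Delta_t\|^2+\|\xi_t-\eta_t\|^2\big).$$
From now on, $n$ runs through a subsequence along which $\psi(x_n)\to\psi^*$. By (3.4), $\mathbb E\,\Gamma\to0$.

Consider the martingales $U_s=\sum_{t\le s}\langle\xi_{t-1},\Delta_t\rangle$ and $U_s'=\sum_{t\le s}\Delta_t$, and put
$$\Xi=\Gamma+\max_s|U_s|^2+\max_s\|U'_s\|^2 .$$
Doob's $L^2$ inequality gives $\mathbb E\,\Xi\le(5+4B^2)\,\mathbb E\,\Gamma\to0$. For each large $n$ we can therefore choose one successful path, in such a way that $\Xi\to0$. We work with these paths only. By (2.2),
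$$R_{i_t}(\xi_t)\le(1+r_*^{-1})\sqrt\Xi,\qquad 1\le t\le\nu. \tag{3.5}$$

If $0\in T_{i_t}p$, then $\|\eta_t-p\|\le\|\xi_t-p\|$. Expanding $\eta_t=\xi_{t-1}+\Delta_t$, we get
$$\|\xi_{t-1}-p\|^2\le\|\xi_t-p\|^2-2\langle\xi_{t-1}-p,\Delta_t\rangle .$$
Hence, if $0\in T_{i_t}p$ for all $s<t\le\nu$, then
$$\|\xi_s-p\|^2\le\|\xi_\nu-p\|^2+4(1+\|p\|)\sqrt\Xi. \tag{3.6}$$

*Step 3: compactness.* On a successful path $i_\nu=1$, so $\xi_\nu-J_1^{T_1}\xi_\nu\to0$ by (3.5). Passing to a subsequence, we may assume that $\xi_\nu\to p$ strongly.

Suppose that $p\notin Z$. Every label $1,\dots,m$ occurs on each path, so there is a largest $s\le\nu$ with $0\notin T_{i_s}p$. Along a further subsequence, $i_s$ equals a fixed $i$. Now (3.6) gives $\xi_s\to p$, and (3.5) gives $R_i(p)=0$. This contradicts $0\notin T_ip$.

Thus $p\in Z$, and (3.6) with $s=0$ shows that $x_n\to p$ along the subsequence. Consequently $\psi^*=\|p\|^2\le B^2$. For the whole sequence we obtain
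$$\limsup_n\operatorname{dist}(x_n,Z)^2\le B^2/\Lambda .$$
As $\Lambda$ is arbitrary, $\operatorname{dist}(x_n,Z)\to0$.

Since $\|u-x_n\|\ge\|u-z\|-\operatorname{dist}(x_n,Z)$, we have $\limsup h(x_n)\le0$. Inequality (3.3) was derived without (3.1). Together with Lemma 2.2(ii), it yields $x_n\to z$. □

We now drop the assumption $Z\neq\emptyset$.

**Theorem 3.3.** *Let $w_1,\dots,w_m>0$ have sum $1$, and let $0<\theta<\infty$. Suppose that*

(a) *$0<\alpha_n\to0$, and $a_{n,i}=(1-\alpha_n)w_i$ for $1\le i\le m$;*

(b) *there is a positive nonincreasing sequence $\{r_n\}$ such that $r_n^2/\alpha_n\to\theta$ and $\{\max_i(r_{n,i}/r_n-1)^2\}$ is negligible. For example, one may take $r_{n,i}=r_n$.*

*Then the following are equivalent.*

(i) *$\pi_n\to0$.*

(ii) *For all maximal monotone $T_1,\dots,T_m$ such that $\sum_iw_iT_i$ has a zero, every admissible run converges strongly to the unique point $z=Q_\theta f(z)$. This point is a zero of $\sum_iw_iT_i$.*

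*Proof.* The example $T_i=0$, $f=0$ again shows that (ii) implies (i).

Assume (i). Let $z=Q_\theta f(z)$ and $u=f(z)$, and let $q$ be as in (2.5). We first consider the sequence
$$x_n=\alpha_nu+(1-\alpha_n)\bar y_n,\qquad y_{n,i}=J^{T_i}_{r_n}x_{\tau_i(n)},\qquad v_{n,i}=\frac{x_{\tau_i(n)}-y_{n,i}}{r_n}. \tag{3.7}$$
Put $\beta_n=(1-\alpha_n)r_n^2$. Then $\beta_n=\theta\alpha_n+o(\alpha_n)$, so $(G\beta)_n\to\theta$.

*Step 1: an inequality that holds for all delays.* Let $(p^*,\omega^*)\in M(p,\omega)$ and put
$$\ell_n=\langle\bar y_n-p,p^*\rangle+\langle\tilde v_n-\omega,\omega^*\rangle .$$
We have $(\bar v_n,\tilde y_n)\in M(\bar y_n,\tilde v_n)$. Monotonicity of $M$ and (2.4) give
$$\ell_n\le\sum_iw_i\langle y_{n,i}-p,v_{n,i}\rangle-\langle\omega,\tilde y_n\rangle .$$
Expanding $x_{\tau_i(n)}=y_{n,i}+r_nv_{n,i}$ shows that
$$2r_n\sum_iw_i\langle y_{n,i}-p,v_{n,i}\rangle=\sum_iw_i\|x_{\tau_i(n)}-p\|^2-\|\bar y_n-p\|^2-\|\tilde y_n\|^2-r_n^2\|v_n\|^2 .$$
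Since $-\|\tilde y_n\|^2-2r_n\langle\omega,\tilde y_n\rangle\le r_n^2\|\omega\|^2$, we obtain
$$\|\bar y_n-p\|^2+2r_n\ell_n+r_n^2\big(\|v_n\|^2-\|\omega\|^2\big)\le\sum_iw_i\|x_{\tau_i(n)}-p\|^2. \tag{3.8}$$
By convexity, $\delta_n=\|x_n-p\|^2$ therefore satisfies
$$\delta_n\le(A\delta)_n+\alpha_n\|u-p\|^2+\beta_n\big(\|\omega\|^2-\|v_n\|^2\big)-2(1-\alpha_n)r_n\ell_n. \tag{3.9}$$
Take $(p,\omega)=(z,q)$ and $(p^*,\omega^*)=0$, so that $\ell_n=0$. Then (2.3) shows that $\{x_n\}$ and $G[\beta\|v\|^2]$ are bounded. By (3.8), $\{\bar y_n\}$ is bounded too.

*Step 2: averages along the walk.* Define
$$(\hat y_n,\hat v_n)=\frac1{(G\beta)_n}\sum_{j=1}^nG_{nj}\beta_j\,(\bar y_j,\tilde v_j).$$
This sequence is bounded, by Step 1 and Jensen's inequality.

Return to an arbitrary $(p^*,\omega^*)\in M(p,\omega)$ and set $r_0=r_1$. Since $\{r_n\}$ is nonincreasing, $r_n(A\delta)_n\le(A[r\delta])_n$. Multiply (3.9) by $r_n$ and apply (2.3) to the nonnegative sequence $r\delta$. This gives
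$$2(G[\beta\ell])_n\le r_0\delta_0\pi_n+\|u-p\|^2(G[r\alpha])_n+\|\omega\|^2(G[r\beta])_n .$$
The right side tends to $0$ by Lemma 2.2(ii), because $r_n\to0$. So every weak cluster point $(\hat y,\hat v)$ of the averages satisfies
$$\langle\hat y-p,p^*\rangle+\langle\hat v-\omega,\omega^*\rangle\le0$$
for all points of the graph of $M$. By maximality, $(\hat y,\hat v)\in M^{-1}(0)=E$. It follows from (2.5) that
$$\limsup_n\big(\langle u-z,\hat y_n-z\rangle-\theta\langle q,\hat v_n-q\rangle\big)\le0. \tag{3.10}$$

*Step 3: convergence.* Put $d_n=\|x_n-z\|^2$. By (3.7),
$$d_n\le(1-\alpha_n)\|\bar y_n-z\|^2+2\alpha_n\langle u-z,x_n-z\rangle .$$
Apply (3.8) at $(z,q)$, and use
$$\|v_n\|^2-\|q\|^2\ge\|\tilde v_n\|^2-\|q\|^2\ge2\langle q,\tilde v_n-q\rangle .$$
Since $x_n-\bar y_n\to0$ and $\alpha_n=\beta_n/\theta+o(\alpha_n)$, we get
$$d_n\le(Ad)_n+\frac{2\beta_n}{\theta}\big(\langle u-z,\bar y_n-z\rangle-\theta\langle q,\tilde v_n-q\rangle\big)+o(\alpha_n).$$
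Now (2.3), Lemma 2.2(ii) and (3.10) give $d_n\to0$.

It remains to allow the steps $r_{n,i}$. Let $\lambda_n=\max_i|r_{n,i}/r_n-1|$. By (2.1), the sequence (3.7) satisfies the recursion of Lemma 2.3 with $\|e_n'\|\le\lambda_nr_n\|v_n\|$. The Cauchy–Schwarz inequality gives
$$G[\|e'\|]\le G[\lambda^2]^{1/2}\,G[r^2\|v\|^2]^{1/2}.$$
The first factor tends to $0$ by (b). The second is bounded by Step 1, since $\sup\alpha_n<1$. Lemma 2.3 completes the proof. □

The theorem of [7] is the synchronous case of Theorem 3.1. In its statement the iterates must stay in $K$ for the scheme to be defined, and we make this explicit.

**Corollary 3.1.** ([7]) *Let $T_1,\dots,T_m$ be monotone with $Z\neq\emptyset$. Let $K$ be a nonempty closed convex set contained in $R(I+rT_i)$ for all $i$ and all $r>0$, and let $f$ be a contraction of $K$. If a sequence $\{x_n\}\subset K$ satisfies (1.2) and (1.3), then it converges strongly to a point $z\in Z$ with $z=P_Zf(z)$.*

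*Proof.* Replace each $T_i$ by a maximal monotone extension, and $f$ by $f\circ P_K$. The resolvents do not change on $K$, so the iterates do not change. Condition (3.1) holds with $L=0$, and $\pi_n$ is a partial product of the numbers $1-\alpha_j$, so $\pi_n\to0$.

By Theorem 3.1, $x_n\to z$. Here $z\in K$, and $z$ is the point nearest to $f(z)$ in the common zero set $Z'\supset Z$ of the extensions. As $z\in K$, it is fixed by the original resolvents. Hence $z\in Z$ and $z=P_Zf(z)$. □

Theorem 3.1 and Lemma 2.4 give the exact price of delays under the lower bounds in (1.3).

**Corollary 3.2.** *Let $\alpha_n\downarrow0$, $\inf r_{n,i}>0$ and $a_{n,i}\ge b>0$ for $1\le i\le m$, and let $\tau$ be nondecreasing. Then statement (ii) of Theorem 3.1 holds if and only if $\sum_k\alpha_{n_k}=\infty$. In particular, if $\tau(n)=n-\lceil n^\gamma\rceil$ with $0\le\gamma<1$, and $\alpha_n=(n+1)^{-\mu}$ with $\mu>0$, it holds if and only if $\mu+\gamma\le1$.*

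*Proof.* Only the last claim needs an argument. Here $\tau$ increases in steps of $0$ or $1$, so $n_{k+1}-n_k=\lceil n_{k+1}^\gamma\rceil$. Hence $n_{k+1}^{1-\gamma}-n_k^{1-\gamma}$ lies between two positive constants, and $n_k\asymp k^{1/(1-\gamma)}$. □

Every delay pattern admits suitable parameters.

**Corollary 3.3.** *For arbitrary delays with $\tau_i(n)\to\infty$, put $\alpha_n=1/(k+1)$ on the $k$-th epoch.*

(i) *If $a_{n,i}\ge b>0$ for $1\le i\le m$ and $\inf r_{n,i}>0$, then statement (ii) of Theorem 3.1 holds.*

(ii) *Let $a_{n,i}=(1-\alpha_n)w_i$ and $r_n=\sqrt{\theta\alpha_n}$. If each $r_{n,i}$ equals some $r_j$ with $\tau_i(n)<j\le n$, then statement (ii) of Theorem 3.3 holds.*

*Proof.* Lemma 2.4 gives $\pi_n\to0$. In case (i), condition (3.1) holds with $L=0$. In case (ii), on the $k$-th epoch we have $1\le r_{n,i}/r_n\le\sqrt{1+1/k}$. So $(r_{n,i}/r_n-1)^2\le1/(4k^2)=o(\alpha_n)$, and this sequence is negligible. □

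In particular, one may evaluate a single resolvent at each step and reuse the stored values of the others. The order is arbitrary, provided each operator is chosen infinitely often. In this case $\tau$ is nondecreasing, so the epochs can be detected while the algorithm runs.

**Remark 1.** Condition (3.1) with $L>0$ covers decentralized computation. Place $m$ agents on a strongly connected directed graph with loops, and let agent $i$ apply the resolvents of $T_i$ to its own iterates only. When agent $j$ computes $x_n$, let $a_{n,i}\ge b>0$ for its in-neighbours $i$, and $a_{n,i}=0$ for the other agents. For large $n$, the walk draws any prescribed label $i\ge1$ within $m$ steps with probability at least $b^m$. So (3.1) holds with $L=m-1$ whenever $\alpha_n\to0$ and $\inf r_{n,i}>0$.

**Remark 2.** The condition on the error norms cannot be weakened. If $T_i=0$, $f=0$, $x_0=0$ and $e_n=\varepsilon_nv$, with $\varepsilon_n\ge0$ and $\|v\|=1$, then $x_n=(G\varepsilon)_nv$.

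Nor can $o$ be replaced by $O$ in (3.1), for any delay pattern. Let $T_1=-T_2$ be the rotation by $\pi/2$ in $\mathbb R^2$, let $w_1=w_2=1/2$, and let $f\equiv u\ne0$. Then $Z=\{0\}$. With the parameters of Corollary 3.3(ii), however, the limit is $Q_\theta u=u/(1+\theta)$.
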